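# Gaussian Shifts Act as Tikhonov Regularization: Error Bounds for Second-Order Cone Complementarity Problems with the Cartesian $P_0$-Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the second-order cone complementarity problem for a continuously differentiable mapping $G$ with the Cartesian $P_0$-property, after a Gaussian vector with covariance $\sigma^2I$ is added to $G$. No monotonicity is assumed. We count only solutions in a given compact set of Gaussian width $w$. Their expected condition number is at most $e$ times a worst-case condition constant of the Tikhonov regularization with parameter $\sigma/(2w)$. This holds over any product of closed convex sets. For $m$ blocks and Jacobians bounded by $L$, we obtain the bound $L^{-1}(e+2eLw/(m\sigma))^m$, which is sharp up to an absolute factor in the base. For Cartesian $P_*(\theta)$ Jacobians, we obtain $2e(1+\sqrt\theta)w/\sigma$ for every $m$.

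If the Jacobian is bounded and Lipschitz continuous, then with high probability a solution in a given ball is unique and strictly complementary. The square root of each Chi–Wan–Hao merit function then bounds the distance to it, truncated at 1, with an explicit constant. Provided its iterates stay in a given ball, the Fischer–Burmeister descent method followed by Newton steps has polynomial smoothed complexity for fixed $m$, and for all $m$ in the $P_*(\theta)$ case.

## 1. Introduction

Given $q\in R^n$ and a continuously differentiable mapping $G:R^n\to R^n$, the second-order cone complementarity problem (SOCCP) asks for $\zeta\in R^n$ with

$$\langle x,y\rangle=0,\quad x\in K,\quad y\in K,\qquad x=\zeta,\quad y=G(\zeta)+q. \tag{1}$$

Here $K=K^{n_1}\times\cdots\times K^{n_m}$ and $K^d=\{(z_1;z_2)\in R\times R^{d-1}:z_1\ge\|z_2\|\}$.

The merit function approach replaces (1) by an unconstrained minimization problem [2–4]. Chi, Wan, and Hao [1] introduced the merit functions

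$$f(\zeta)=\frac{\tau_1}{2}\|(x\circ y)_+\|^2+\frac12\|\phi_{\tau_2}(x,y)_+\|^2,\qquad \phi_\tau(x,y)=\sqrt{x^2+y^2+(\tau-2)\,x\circ y}-x-y, \tag{2}$$

where $\tau_1>0$, $\tau_2\in(0,4)$, and $(\cdot)_+$ is the projection onto $K$. They proved the error bound $\|\zeta-\zeta^*\|\le c\,f(\zeta)^{1/4}$ under the uniform Cartesian $P$-property. They also allow $x=F(\zeta)$; we use the form (1), which is the one in their random experiments.

Uniformity is a strong hypothesis. Much of the qualitative theory needs only the Cartesian $P_0$-property [5], but under that property a Hölderian error bound can fail even for $n=1$. The classical remedy is to replace $G$ by its Tikhonov regularization $G+\alpha I$ [5, 6]. We ask whether a little noise in $q$ already does the same work. This is a question of smoothed analysis [7]: $G$ is arbitrary and $q\sim N(0,\sigma^2I)$.

Generic regularity of conic programs is classical [8], but it gives no constants. Quantitative probabilistic results are known for linear programs [9, 10] and matrix games [11], and Cortild and Cartis [12] study minimization methods under random perturbations of the objective. Areces, Duchi, and Sommers [13] combine random tilts, the area formula, and determinant expansions for maximal monotone operators, and we use these tools as well. All these works concern optimization or monotone problems. We know of no comparable estimate for $P_0$ problems.

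Our results are as follows.

(a) Let $\kappa_\alpha$ be the worst-case condition constant of $G+\alpha I$ on a compact set $C$, defined in (9). Let $w(C)$ be the Gaussian width of $C$. Theorem 8 states that
$$E[\operatorname{cond}(q);\ \text{a solution lies in }C]\le\kappa_\alpha\,e^{2\alpha w(C)/\sigma}\qquad\text{for every }\alpha>0 .$$
The main new ingredient is an inequality between adjugates and determinants (Proposition 6).

(b) For bounded Jacobians, this gives a polynomial of degree $m$ in $w(C)/\sigma$, and the degree cannot be lowered. For two nonmonotone subclasses the degree is 1 (Corollary 10 and Example 11).

(c) For bounded Lipschitz Jacobians, with high probability a solution $\zeta^*$ in a given ball satisfies $\min\{\|\zeta-\zeta^*\|,1\}\le\Gamma f(\zeta)^{1/2}$ on $R^n$, with an explicit $\Gamma$ (Theorem 15). This yields smoothed complexity bounds for a merit function method with bounded iterates (Theorem 16).

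Section 2 collects preliminaries. Section 3 proves (a) and (b). Section 4 proves the error bound, Section 5 treats algorithms, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\operatorname{adj}$ is the adjugate. We write $E[Y;A]$ for $E[Y1_A]$, and $\varphi$ for the density of $q\sim N(0,\sigma^2I)$. A nonzero mean can be absorbed into $G$. The set of symmetric block diagonal matrices with block sizes $n_1,\dots,n_m$ is $\mathcal D$. For a set $A$ of blocks, $u_A$ is $u$ with the other blocks replaced by zero.

## 2. Preliminaries

The Jordan product on $R\times R^{d-1}$ is $x\circ y=(\langle x,y\rangle;\,x_1y_2+y_1x_2)$, with unit $\mathbf e=(1;0)$. Every $z$ has a spectral factorization
$$z=\lambda_1u^{(1)}+\lambda_2u^{(2)},\qquad \lambda_j=z_1+(-1)^j\|z_2\|,\qquad u^{(j)}=\tfrac12\bigl(1;(-1)^j\omega\bigr),$$
where $\omega$ is a unit vector with $z_2=\|z_2\|\omega$. For $d=1$, both spectral values equal $z$. The square root, absolute value, and projection act on the spectral values. On products, all these operations act blockwise.

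Put $\mu(z)=\min\{|\lambda_1|,|\lambda_2|\}$. The projection onto $K^d$ is smooth where $\mu>0$. Its Jacobian is $I$ on $\operatorname{int}K^d$, it is $0$ on $-\operatorname{int}K^d$, and for $\lambda_1<0<\lambda_2$ it is

$$\frac12I+\frac12\begin{pmatrix}0&\omega^T\\ \omega& s(I-\omega\omega^T)\end{pmatrix},\qquad s=\frac{z_1}{\|z_2\|}\in(-1,1). \tag{3}$$

**Definition 1.** The mapping $G$ has the *Cartesian $P_0$-property* if for all $x\ne x'$ there is a block $i$ with $x_i\neq x_i'$ and $\langle x_i-x_i',G_i(x)-G_i(x')\rangle\ge0$. A matrix has this property if its linear mapping does.

**From now on, $G$ is continuously differentiable and has the Cartesian $P_0$-property.** Taking $x'=x+tu$ and letting $t\downarrow0$ along a subsequence shows that every Jacobian $G'(x)$ has the property too.

In Sections 2 and 3, we replace $K$ by any product $X=X_1\times\dots\times X_m$ of nonempty closed convex sets $X_i\subset R^{n_i}$. Let
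$$S(q)=\{x\in X:\langle G(x)+q,x'-x\rangle\ge0\text{ for all }x'\in X\}.$$
For $X=K$, this is the solution set of (1). When $S(q)\ne\emptyset$, the *condition number* $\operatorname{cond}(q)$ is the infimum of all $c$ such that, for all $q'$ in some neighborhood of $q$,
$$\|x'-x\|\le c\|q'-q\|\qquad\text{for all }x\in S(q),\ x'\in S(q').$$

Let $\Pi$ be the projection onto $X$. We use Robinson's normal map [14] and its regularization,
$$\Phi(z)=G(\Pi z)+z-\Pi z,\qquad \Phi_\alpha=\Phi+\alpha\Pi .$$
Then $S(q)=\{\Pi z:\Phi(z)=-q\}$. The projection is the nonexpansive gradient of a convex function. Hence, wherever it is differentiable, $V=\Pi'(z)$ belongs to $\mathcal D$, satisfies $0\preceq V\preceq I$, and

$$\Phi'(z)=MV+I-V,\qquad M=G'(\Pi z). \tag{4}$$

The *Gaussian width* of a nonempty compact set $C$ is $w(C)=E\max_{x\in C}\langle g,x\rangle$, where $g\sim N(0,I)$. A ball of radius $R$ has width at most $R\sqrt n$.

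**Lemma 2** (McMullen [15], Vitale [16]). *For every nonempty compact $C\subset R^n$,*
$$E\exp\max_{x\in C}\bigl(\langle g,x\rangle-\tfrac12\|x\|^2\bigr)\le e^{w(C)} .$$

**Lemma 3.** *Let $M$ be a Cartesian $P_0$ matrix.*

(i) *If $D\in\mathcal D$ is positive definite, then $\det(M+D)>0$.*

(ii) *Let $O$ be block diagonal and orthogonal, and put $U=O\operatorname{diag}(u)O^T$ and $V=O\operatorname{diag}(v)O^T$. On $\{u,v\ge0\}$, the function $\det(MV+U)$ is nonnegative and nondecreasing in each entry of $u$ and $v$.*

*Proof.* By Definition 1, $M+D+tI$ is nonsingular for all $t\ge0$. Its determinant is positive for large $t$, which proves (i). For $u,v>0$ we have $MV+U=(M+UV^{-1})V$, so nonnegativity follows from (i) and continuity. The determinant is affine in each entry, and a nonnegative affine function on $[0,\infty)$ is nondecreasing. □

The next lemma is a quantitative form of the weak univalence argument of Gowda and Sznajder [17].

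**Lemma 4.** (i) *The map $\Phi_\alpha$ is injective for every $\alpha>0$.*

(ii) *Let $J$ be a matrix with $\|J^{-1}\|\le b$. Suppose that $\|\Phi(z)-\Phi(z^*)-J(z-z^*)\|\le\|z-z^*\|/(2b)$ whenever $\|z-z^*\|\le\rho$. Then the range of $\Phi$ contains a neighborhood of $\Phi(z^*)$, and*
$$\min\{\|z-z^*\|,\rho\}\le2b\,\|\Phi(z)-\Phi(z^*)\|\qquad\text{for all }z\in R^n. \tag{5}$$

*Proof.* (i) Let $\Phi_\alpha(z)=\Phi_\alpha(z')$, $x=\Pi z$, and $x'=\Pi z'$. If $x\ne x'$, choose $i$ as in Definition 1. The projection satisfies $\langle x_i-x_i',(z_i-x_i)-(z_i'-x_i')\rangle\ge0$. Hence
$$\langle x_i-x_i',(\Phi_\alpha(z)-\Phi_\alpha(z'))_i\rangle\ge\alpha\|x_i-x_i'\|^2>0,$$
a contradiction. Thus $x=x'$, and then $z=z'$.

(ii) Let $B$ be the closed ball of radius $\rho$ about $z^*$. On $B$, (5) follows from the triangle inequality. If $\|a-\Phi(z^*)\|\le\rho/(2b)$, then $z\mapsto z-J^{-1}(\Phi(z)-a)$ maps $B$ into itself. By Brouwer's theorem, $a\in\Phi(B)$.

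Now suppose that $z'\notin B$ and $\|\Phi(z')-\Phi(z^*)\|<\rho/(2b)$. For small $\alpha>0$, the map $z\mapsto z-J^{-1}(\Phi_\alpha(z)-\Phi_\alpha(z'))$ also sends $B$ into itself. Its fixed point contradicts (i). □

Let $\Omega$ be the set of points where $\Pi$ is differentiable and $\Phi'$ is nonsingular.

**Lemma 5.** *For almost every $q$ with $S(q)\neq\emptyset$, the equation $\Phi(z)=-q$ has exactly one solution $z^*$. This solution lies in $\Omega$, and*
$$\operatorname{cond}(q)=\|\Pi'(z^*)\Phi'(z^*)^{-1}\|. \tag{6}$$
*For every measurable $A\subset R^n$,*
$$\Lambda(A):=P\bigl(S(q)\ne\emptyset,\ z^*\in A\bigr)=\int_A\varphi(\Phi(z))\det\Phi'(z)\,dz. \tag{7}$$

*Proof.* The map $\Phi$ is locally Lipschitz. By Rademacher's theorem and the area formula [18], $\Phi(R^n\setminus\Omega)$ is a null set. Suppose that $-q=\Phi(z^*)$ lies outside it. Then Lemma 4(ii) applies with $J=\Phi'(z^*)$ and some $\rho>0$.

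Thus $z^*$ is unique, the problems with $q'$ near $q$ are solvable, and all their solutions satisfy $z'-z^*=O(\|q'-q\|)$. Consequently,
$$\Pi z'-\Pi z^*=-\Pi'(z^*)J^{-1}(q'-q)+o(\|q'-q\|),$$
which gives (6). Formula (7) is the area formula, since $\varphi$ is even and $\det\Phi'\ge0$ by Lemma 3. □

## 3. The Expected Condition Number

If $V\succ0$ in (4), the matrix in (6) is
$$V(MV+I-V)^{-1}=(M+D)^{-1},\qquad D=V^{-1}-I\succeq0. \tag{8}$$
So the constraints enter only through a positive semidefinite matrix $D\in\mathcal D$. Taking the worst such matrix for the regularized mapping $G+\alpha I$ leads to
$$\kappa_\alpha(M)=\sup\{\|(M+D)^{-1}\|:D\in\mathcal D,\ D\succeq\alpha I\},\qquad \kappa_\alpha=\sup_{x\in C}\kappa_\alpha(G'(x)). \tag{9}$$
For scalar blocks, $\kappa_\alpha(M)$ is the perturbation constant of Chen and Xiang [19] for the matrix $M+\alpha I$. Proposition 9(i) shows that these quantities are finite.

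The following inequality removes the regularization at the cost of a determinant.

**Proposition 6.** *Let $M$ be a Cartesian $P_0$ matrix, let $V\in\mathcal D$ satisfy $0\preceq V\preceq I$, and put $J=MV+I-V$. Then for every $\alpha>0$,*
$$\|V\operatorname{adj}J\|\le\kappa_\alpha(M)\det(J+2\alpha V). \tag{10}$$

*Proof.* By continuity, we may assume $V\succ0$. Put $N=M+V^{-1}-I$ and $\kappa=\kappa_\alpha(M)$. Since $J=NV$,
$$V\operatorname{adj}J=(\det V)\operatorname{adj}N,\qquad \det(J+2\alpha V)=\det V\,\det(N+2\alpha I).$$
It therefore suffices to prove $\|\operatorname{adj}N\|\le\kappa\det(N+2\alpha I)$.

Fix unit vectors $u,v$. For $t\in R^n$, define
$$P(t)=u^T\operatorname{adj}(N+\alpha I+\operatorname{diag}t)\,v,\qquad Q(t)=\det(N+\alpha I+\operatorname{diag}t).$$
Both polynomials are affine in each $t_j$. For $t\ge0$, Lemma 3(i) and (9) give $Q(t)>0$ and $|P(t)|\le\kappa Q(t)$.

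A polynomial that is affine in each variable and nonnegative on $R^n_+$ has nonnegative coefficients. Indeed, set $t_j=s$ for $j$ in an index set $A$, and $t_j=0$ otherwise. Dividing by $s^{|A|}$ and letting $s\to\infty$ isolates the coefficient of $\prod_{j\in A}t_j$.

Applying this to $\kappa Q\pm P$ shows that the coefficients satisfy $|P_A|\le\kappa Q_A$. Hence
$$|u^T(\operatorname{adj}N)v|=|P(-\alpha,\dots,-\alpha)|\le\kappa\,Q(\alpha,\dots,\alpha)=\kappa\det(N+2\alpha I).\qquad\square$$

The determinant in (10) is the Jacobian determinant of the injective map $\Phi_{2\alpha}$, so its integral can be estimated.

**Lemma 7.** *For every nonempty compact $C$ and every $\alpha>0$,*
$$\int_{\{\Pi z\in C\}}\varphi(\Phi(z))\det\Phi_{2\alpha}'(z)\,dz\le e^{2\alpha w(C)/\sigma}.$$

*Proof.* Put $h(u)=\max_{x\in C}\varphi(u-2\alpha x)$. If $\Pi z\in C$, then $\varphi(\Phi(z))\le h(\Phi_{2\alpha}(z))$. By Lemma 4(i) and the area formula, the integral is at most
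$$\int_{R^n}h(u)\,du=E\exp\max_{x\in(2\alpha/\sigma)C}\bigl(\langle g,x\rangle-\tfrac12\|x\|^2\bigr).$$
Now apply Lemma 2. □

**Theorem 8.** *Let $G$ be a continuously differentiable Cartesian $P_0$ mapping, let $X$ be a product of nonempty closed convex sets, and let $q\sim N(0,\sigma^2I)$. For every nonempty compact $C$ and every $\alpha>0$,*
$$\mathcal E:=E[\operatorname{cond}(q);\ S(q)\cap C\ne\emptyset]\le\kappa_\alpha\,e^{2\alpha w(C)/\sigma}. \tag{11}$$

*Proof.* By Lemma 5,
$$\mathcal E=\int_{\Omega\cap\{\Pi z\in C\}}\|\Pi'(z)\operatorname{adj}\Phi'(z)\|\,\varphi(\Phi(z))\,dz .$$
Proposition 6 bounds the norm by $\kappa_\alpha\det\Phi_{2\alpha}'(z)$. Lemma 7 finishes the proof. □

Theorem 8 converts any estimate of $\kappa_\alpha$ into a bound for the unregularized problem. We give three such estimates. The class in (ii) is the block version of the $P_*$ matrices of [20]. The class in (iii) arises from fixed point problems that are nonexpansive in a maximum norm.

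**Proposition 9.** *Let $M$ be a Cartesian $P_0$ matrix and let $\alpha>0$.*

(i) *If $\|M\|\le L$ with $L>0$, then $1+L\kappa_\alpha(M)\le(1+L/\alpha)^m$.*

(ii) *Suppose that $M$ is Cartesian $P_*(\theta)$ for some $\theta\ge0$, that is,*
$$\langle u,Mu\rangle+4\theta\sum_i\max\{\langle u_i,(Mu)_i\rangle,0\}\ge0\quad\text{for all }u.$$
*Then $\kappa_\alpha(M)\le(1+\sqrt\theta)/\alpha$.*

(iii) *If $I-M$ is nonexpansive for the norm $\max_i\|u_i\|$, then $\kappa_\alpha(M)\le\sqrt m/\alpha$.*

*Proof.* Let $(M+D)u=v$, where $D\in\mathcal D$ and $D\succeq\alpha I$.

(i) Let $A$ be a set of blocks with $u_A\ne0$. Some $i\in A$ has $u_i\ne0$ and $\langle u_i,(Mu_A)_i\rangle\ge0$. Pairing the $i$th equation with $u_i$ gives
$$\alpha\|u_i\|\le\|v\|+L\|u_{A^c}\|.$$
Removing $i$ from $A$ therefore multiplies $\|v\|+L\|u_{A^c}\|$ by at most $1+L/\alpha$. Start with all blocks and repeat until $u_A=0$. This gives $\|v\|+L\|u\|\le(1+L/\alpha)^m\|v\|$.

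(ii) For every block,
$$\langle u_i,(Mu)_i\rangle\le\langle u_i,v_i\rangle-\alpha\|u_i\|^2\le\|v_i\|^2/(4\alpha).$$
Thus $\alpha\|u\|^2\le\|u\|\|v\|+\theta\|v\|^2/\alpha$, which implies $\alpha\|u\|\le(1+\sqrt\theta)\|v\|$.

(iii) A block $u_i$ of largest norm has $\langle u_i,(Mu)_i\rangle\ge0$. Hence $\alpha\|u_i\|\le\|v\|$. □

**Corollary 10.** *In Theorem 8, let $w=w(C)>0$. Suppose that all matrices $G'(x)$, $x\in C$, satisfy hypothesis* (i), (ii), *or* (iii) *of Proposition 9. Then, respectively,*
$$\mathcal E\le\frac1L\Bigl(e+\frac{2eLw}{m\sigma}\Bigr)^m,\qquad \mathcal E\le2e(1+\sqrt\theta)\frac w\sigma,\qquad \mathcal E\le2e\sqrt m\,\frac w\sigma. \tag{12}$$

*Proof.* Take $\alpha=m\sigma/(2w)$ in the first case and $\alpha=\sigma/(2w)$ in the others. □

The first two bounds have the correct order.

**Example 11.** Let $X=R^m_+$, $\sigma=1$, $t\ge1$, and $a=4t\sqrt m$. Define
$$G_1(x)=\frac{x_1-a}{t},\qquad G_k(x)=\frac{x_k-a}t-\sin x_{k-1}\quad(2\le k\le m).$$
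The first index at which two points differ satisfies Definition 1, and $\|G'\|\le L=2$. Let $C$ be the ball of radius $3t\sqrt m$ about $(a,\dots,a)$. Then $C\subset\operatorname{int}X$ and $w(C)\le3tm$. So (12) gives $\mathcal E\le(13et)^m$.

The equation $G(\xi)+q=0$ has the solution
$$\xi_1=a-tq_1,\qquad \xi_k=a+t(\sin\xi_{k-1}-q_k).$$
With probability at least $3/4$, we have $\|q\|\le2\sqrt m$. In that case $\xi\in C\cap S(q)$ and
$$\operatorname{cond}(q)\ge|\partial\xi_m/\partial q_1|=t^m\prod_{k<m}|\cos\xi_k| .$$

Given $q_1,\dots,q_{k-1}$, the variable $\xi_k$ is Gaussian with standard deviation $t$. By unimodality, its density modulo $\pi$ is at most $1/\pi+1/\sqrt{2\pi}$. Since $\int_0^\pi-\ln|\cos s|\,ds=\pi\ln2$, we get $E[-\ln|\cos\xi_k|]<2$. By Markov's inequality, the product of cosines is at least $e^{-8m}$ with probability at least $3/4$.

Thus, with probability at least $1/2$, the solution lies in $C$ and $\operatorname{cond}(q)\ge(e^{-8}t)^m$. The first bound in (12) is therefore sharp up to an absolute factor in the base.

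For $m=2$, the Jacobians are $P_*(t^2/16)$, because $u_1(Mu)_1=u_1^2/t$ and $u_2(Mu)_2\ge-tu_1^2/4$. The second bound in (12) is then $O(t^2)$, so it is attained up to an absolute factor.

## 4. Error Bound and Bounded Level Sets

We return to $X=K$. The condition number describes only infinitesimal perturbations. We now derive an explicit inequality that holds at every $\zeta\in R^n$.

**Condition 12.** The mapping $G$ has the Cartesian $P_0$-property, and there are $L\ge1$ and $\beta\ge0$ such that $\|G'(x)\|\le L$ and $\|G'(x)-G'(x')\|\le\beta\|x-x'\|$ on $R^n$.

Fix $R>0$ and $\delta\in(0,1)$. Let $C=\{x:\|x\|\le R\}$ and $\alpha=\sigma/(2R\sqrt n)$, and put
$$b=1+\frac{18L\kappa_\alpha}{\delta},\quad t_0=\Bigl(1+4n\beta b+\frac{14L}{\sigma}\sqrt{\frac n\delta}\Bigr)^{-1},\quad \eta=\frac{\delta t_0}{6m},\quad \rho=\frac1{2b(\beta+8L/\eta)}. \tag{13}$$
Note that $\eta\le1$ and $\rho\le\eta/16$.

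We first compare the two terms of $f$ with the natural residual.

**Lemma 13.** *For a single cone $K^d$ and $x,y\in R^d$, put*
$$z=x-y,\quad r=x-z_+,\quad \nu=\max\{\|(-x)_+\|,\|(-y)_+\|\},\quad p=\|(x\circ y)_+\|.$$
*Then, for $\tau\in(0,4)$ and with the convention $p/0=\infty$,*
$$\nu\le\frac{2}{4-\tau}\|\phi_\tau(x,y)_+\|,\qquad \|r\|\le5\nu+3\min\Bigl\{\sqrt p,\frac p{\mu(z)}\Bigr\}. \tag{14}$$

*Proof.* Put $c=(\tau-2)/2$, and let $v$ be the square root in (2). Then $v^2-(y+cx)^2=(1-c^2)x^2\in K^d$. By [21, Proposition 3.4], the relations $v\in K^d$ and $v^2-a^2\in K^d$ imply $v-a\in K^d$. Hence
$$\phi_\tau(x,y)-\tfrac{4-\tau}2(-x)\in K^d .$$
The function $\|a_+\|=\max\{\langle a,k\rangle:k\in K^d,\ \|k\|\le1\}$ preserves the cone order. Together with the symmetry in $x$ and $y$, this proves the first inequality.

For $d=1$, the second inequality follows from $r\ge-\nu$ and $xy=r(r+|z|)$. Let $d\ge2$. Using the spectral vectors of $z$, write
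$$|z|=\mu_1u^{(1)}+\mu_2u^{(2)},\qquad r=r_1u^{(1)}+r_2u^{(2)}+r_\perp,$$
with $r_\perp$ orthogonal to both. Put $h=\|r_\perp\|$ and $\bar\mu=(\mu_1+\mu_2)/2$. Since $x=z_++r$ and $y=(-z)_++r$,
$$x\circ y=|z|\circ r+r^2=\sum_{j=1}^2\bigl(r_j(r_j+\mu_j)+h^2\bigr)u^{(j)}+(\bar\mu+r_1+r_2)\,r_\perp .$$

Let $\nu'=\sqrt2\,\nu$ and $p'=\sqrt2\,p$. We have
$$r_j=2\min\{\langle x,u^{(j)}\rangle,\langle y,u^{(j)}\rangle\}\ge-\nu',\qquad p'\mathbf e-x\circ y\in K^d .$$
A vector $a_1u^{(1)}+a_2u^{(2)}+a_\perp$ in $K^d$ satisfies $a_j\ge0$ and $\|a_\perp\|\le(a_1+a_2)/2$. Applying this to $p'\mathbf e-x\circ y$, and using $r_j(r_j+\mu_j)\ge-\nu'\mu_j$, gives
$$r_j(r_j+\mu_j)\le p',\qquad h(h-2\nu')+\bar\mu(h-\nu')\le p' .$$
With $\gamma=\min\{\sqrt{p'},p'/\mu(z)\}$, it follows that $|r_j|\le\nu'+\gamma$ and $h\le2\nu'+\gamma$. Thus $\|r\|\le\max_j|r_j|+h\le3\nu'+2\gamma$, which implies (14). □

To use the linear term $p/\mu(z)$, we need a margin of strict complementarity. As in the analysis of linear programs in [9], we show that the density of the solution cannot concentrate near degenerate points.

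**Proposition 14.** *Assume Condition 12. Outside an event of probability at most $\delta$, if $S(q)\cap C\ne\emptyset$, then the conclusions of Lemma 5 about $z^*$ hold, and*
$$\|\Phi'(z^*)^{-1}\|\le b,\qquad \mu(z_i^*)>\eta\quad(i=1,\dots,m). \tag{15}$$

*Proof.* For $J=\Phi'(z^*)$, (4) gives $J^{-1}=I-(M-I)VJ^{-1}$. Thus $\|J^{-1}\|\le1+2L\operatorname{cond}(q)$. Theorem 8 gives $\mathcal E\le e\kappa_\alpha$, so by Markov's inequality the first part of (15) fails with probability at most $\delta/3$. Also, $\|q\|>\sigma\sqrt{3n/\delta}$ has probability at most $\delta/3$.

The sets $\{\mu(z_i)=0\}$ are null. It therefore suffices to show $\Lambda(A_i)\le\delta/(3m)$, where
$$A_i=\bigl\{z\in\Omega:\ \|\Phi'(z)^{-1}\|\le b,\ \ \|\Phi(z)\|\le\sigma\sqrt{3n/\delta},\ \ 0<\mu(z_i)\le\eta\bigr\}.$$

Let $T_t$ move both spectral values of $z_i$ away from zero by $t$, keeping its spectral vectors and the other blocks fixed. This is a diffeomorphism from $\{\mu(z_i)>0\}$ onto $\{\mu(z_i)>t\}$. It increases $\mu(z_i)$ by $t$, and $\|T_tz-z\|=t$.

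Let $z\in A_i$ and $0\le t\le t_0$. Put $V=\Pi'(z)$, $M=G'(\Pi z)$, $J=\Phi'(z)$, and $\widetilde M=G'(\Pi T_tz)$. We claim that
$$(\Phi\circ T_t)'(z)=\widetilde M(V+W)+(I-V+W) \tag{16}$$
for some positive semidefinite $W\in\mathcal D$ that commutes with $V$.

If the two spectral values have the same sign, $T_t$ is locally a translation and $W=0$. Otherwise, in block $i$, the map $T_t$ adds $tu^{(2)}$ to $\Pi z$ and $-tu^{(1)}$ to $z-\Pi z$. These two increments have the same derivative $W$. It equals $t/(\lambda_2-\lambda_1)$ times the projector onto the orthogonal complement of $u^{(1)},u^{(2)}$ in that block. By (3), it commutes with $V$. This proves (16).

Lemma 3(ii) and $\|\widetilde M-M\|\le\beta t$ now give
$$\det(\Phi\circ T_t)'(z)\ge\det(\widetilde MV+I-V)=\det\bigl(I+(\widetilde M-M)VJ^{-1}\bigr)\det J\ge(1-\beta tb)^n\det J\ge\tfrac34\det J .$$
Since $\Phi$ is $2L$-Lipschitz,
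$$\frac{\varphi(\Phi(T_tz))}{\varphi(\Phi(z))}\ge\exp\Bigl(-\frac{2Lt}{\sigma}\sqrt{\frac{3n}\delta}-\frac{2L^2t^2}{\sigma^2}\Bigr)\ge\frac23 .$$

Changing variables in (7) yields $\Lambda(T_tA_i)\ge\Lambda(A_i)/2$. The sets $T_{k\eta}A_i$, for integers $0\le k\le t_0/\eta$, are disjoint, and there are at least $6m/\delta$ of them. Since $\Lambda(R^n)\le1$, we obtain $\Lambda(A_i)\le\delta/(3m)$. □

**Theorem 15.** *Assume Condition 12, and let $q\sim N(0,\sigma^2I)$. Outside an event of probability at most $\delta$, the following holds. If* (1) *has a solution $\zeta^*$ with $\|\zeta^*\|\le R$, then it is the only solution, and all spectral values of $\zeta^*+G(\zeta^*)+q$ exceed $\eta$. Moreover, for all $\zeta\in R^n$, $\tau_1>0$, and $\tau_2\in(0,4)$,*
$$\min\{\|\zeta-\zeta^*\|,\rho\}\le5bL\,\|r(\zeta)\|,\qquad r(\zeta):=\zeta-(\zeta-G(\zeta)-q)_+, \tag{17}$$
$$\min\{\|\zeta-\zeta^*\|,1\}\le\Gamma f(\zeta)^{1/2}, \tag{18}$$
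*where*
$$\Gamma=c_\tau\sqrt m\Bigl(\frac{10bL}\rho\Bigr)^2,\qquad c_\tau=\frac{15}{4-\tau_2}+\frac{13}{\sqrt{\tau_1}}.$$
*In particular, the level sets $\{f\le\gamma\}$ are bounded for $\gamma<\Gamma^{-2}$.*

*Proof.* We work on the event of Proposition 14. Uniqueness follows from Lemma 5. The statement about spectral values follows from $\zeta^*+G(\zeta^*)+q=|z^*|$.

Let $\Delta=\|z-z^*\|\le\rho$. Spectral values are $\sqrt2$-Lipschitz, so those of $z_i$ and $z_i^*$ have the same signs. For a block to which (3) applies, the vector part of $z_i^*$ has norm at least $\eta$. Hence $\omega$ and $s$ each change by at most $2\Delta/\eta$, and $\|\Pi'(z)-\Pi'(z^*)\|\le4\Delta/\eta$. By (4),
$$\|\Phi'(z)-\Phi'(z^*)\|\le(\beta+8L/\eta)\Delta=\frac{\Delta}{2b\rho}. \tag{19}$$
Thus Lemma 4(ii) applies with $J=\Phi'(z^*)$.

Now take any $\zeta$, and put $z=\zeta-G(\zeta)-q$ and $r=r(\zeta)$. The vector $\Phi(z)+q=G(z_+)-G(\zeta)+r$ has norm at most $2L\|r\|$. Hence
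$$\min\{\|z-z^*\|,\rho\}\le4bL\|r\|. \tag{20}$$
Since $\|\zeta-\zeta^*\|\le\|r\|+\|z-z^*\|$, we obtain (17).

Put $\xi=c_\tau f(\zeta)^{1/2}$ and $\xi_0=c_\tau/\Gamma\le1$. If $\xi>\xi_0$, then (18) is trivial, so assume $\xi\le\xi_0$. Let $\nu_i,p_i$ be the quantities of Lemma 13 for block $i$. By (2) and (14),
$$5\Bigl(\sum_i\nu_i^2\Bigr)^{1/2}\le\xi,\qquad 9\Bigl(\sum_ip_i^2\Bigr)^{1/2}\le\xi .$$
The square root alternative in (14) gives
$$\|r\|\le\xi+m^{1/4}\sqrt\xi\le2m^{1/4}\sqrt{\xi_0}=\frac\rho{5bL}.$$
By (20), $\|z-z^*\|\le4bL\|r\|<\rho$, so $\mu(z_i)\ge\eta/2$ for every $i$. The linear alternative in (14) now gives $\|r\|\le\xi+\xi/\eta\le2\xi/\eta$. Therefore
$$\|\zeta-\zeta^*\|\le5bL\|r\|\le10bL\,\xi/\eta\le\xi/\xi_0,$$
which proves (18). □

By Proposition 9, $\Gamma/c_\tau$ is polynomially bounded in $n,L,\beta,R,1/\sigma,1/\delta$ for each fixed $m$. In cases (ii) and (iii), a single polynomial in these quantities (and $\theta$) works for all $m$.

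The truncation in (18) cannot be dropped. Take $K=R_+^2$, $G(\zeta)=(-\zeta_2;\zeta_2)$, and any $q>0$. The solution is $0$, but $f$ is constant on the ray $\{(t;q_1):t\ge0\}$.

## 5. Complexity Results

Let $\psi=\frac12\|\phi_2\|^2$ be the Fischer–Burmeister merit function, and put $\Psi(\zeta)=\psi(\zeta,G(\zeta)+q)$. Consider the following two-phase method.

1. Replace $\zeta$ by $\zeta-t\nabla\Psi(\zeta)$, where $t$ is the largest of $1,\frac12,\frac14,\dots$ that decreases $\Psi$ by at least $\frac t2\|\nabla\Psi(\zeta)\|^2$. Repeat until $\|r(\zeta)\|\le\rho/(12bL)$.
2. Apply Newton's method to $\Phi(z)+q=0$, starting at $z^0=\zeta-G(\zeta)-q$.

**Theorem 16.** *Assume Condition 12. Outside an event of probability at most $\delta$, the following holds. Suppose that* (1) *has a solution $\zeta^*$ with $\|\zeta^*\|\le R$, and that the iterates of phase 1 satisfy $\|(\zeta,G(\zeta)+q)\|\le R$. Then:*

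(i) *The number of steps in phase 1 is at most a polynomial in $n,L,\beta,R,1/\sigma,1/\delta$ that depends only on $m$. If all Jacobians satisfy Proposition 9*(ii), *or all satisfy Proposition 9*(iii), *it is at most a universal polynomial in these quantities (and $\theta$).*

(ii) *The Newton iterates satisfy $\|z^k_+-\zeta^*\|\le2^{-2^k}$.*

*Proof.* (i) We use two known facts about $\psi$ on a single cone. Its gradient is globally Lipschitz [22]. Also, $\langle\nabla_x\psi,\nabla_y\psi\rangle\ge0$, with equality exactly where $\psi=0$ [2].

Write $u=\nabla_x\psi$ and $v=\nabla_y\psi$, and let $\psi_i$ be the contribution of block $i$ to $\psi$. The functions $\psi_i$, $\langle u_i,v_i\rangle$, and $\|r_i\|^2$ of $(x_i,y_i)$ are continuous, semialgebraic, and positively homogeneous of degree 2. They have the same zeros. The Łojasiewicz inequality on the unit sphere gives an integer $\ell\ge1$ such that, for $\|(x,y)\|\le R$,
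$$\psi_i^{\ell+1}\le cR^{2\ell}\langle u_i,v_i\rangle,\qquad \|r_i\|^{2\ell+2}\le cR^{2\ell}\psi_i . \tag{21}$$
Since $\psi_i$ is nonnegative, vanishes at the origin, and has a Lipschitz gradient,
$$\|u_i\|^2+\|v_i\|^2\le c\,\psi_i,\qquad \psi_i\le c\,\|(x_i,y_i)\|^2. \tag{22}$$
Here and below, $c$ denotes absolute constants. The constants and $\ell$ do not depend on $n_i$, because rotational symmetry reduces any estimate involving at most four vectors to a cone of dimension at most 5.

We have $\nabla\Psi=u+M^Tv$ with $M=G'(\zeta)$. At an iterate $\zeta$,
$$\|\nabla\Psi(\zeta')-\nabla\Psi(\zeta)\|\le c(L^2+\beta R)\|\zeta'-\zeta\|\qquad\text{for all }\zeta'.$$
Each step therefore decreases $\Psi$ by at least $\|\nabla\Psi\|^2/(c(L^2+\beta R))$. So, unless phase 1 has stopped, an iterate with $\|\nabla\Psi\|\le\varepsilon\le1$ occurs within $cR^2(L^2+\beta R)/\varepsilon^2$ steps. By (21) and (13), it remains to bound $\Psi$ at such an iterate by a polynomial times a positive power of $\varepsilon$.

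We use the following observation. If $\langle a,a'\rangle>0$, then the positive definite matrix
$$\frac{aa^T}{\langle a,a'\rangle}+I-\frac{a'a'^T}{\|a'\|^2} \tag{23}$$
maps $a'$ to $a$.

*Case 1: fixed $m$.* The matrix $M^T$ is Cartesian $P_0$. Otherwise, some $a\ne0$ has $\langle a_i,(M^Ta)_i\rangle<0$ on the set $A$ of its nonzero blocks. Then (23) gives a positive definite block diagonal $D$ for which $M_{AA}^T+D$ is singular. This contradicts Lemma 3(i) for the principal submatrix $M_{AA}$.

As in Proposition 9(i), remove the nonzero blocks of $v$ one at a time. When block $i$ is removed from the remaining set $A$, we have $\langle u_i,v_i\rangle\le\|v_i\|(\varepsilon+L\|v_{A^c}\|)$. By (21) and (22),
$$\psi_i^{\ell+1}\le cR^{2\ell+1}\Bigl(\varepsilon+L\Bigl(\sum_{j\notin A}\psi_j\Bigr)^{1/2}\Bigr).$$
Blocks with $v_i=0$ have $\psi_i=0$. After at most $m$ removals, $\Psi$ is bounded by a polynomial in $L,R$ times $\varepsilon^{\gamma}$, where $\gamma=(2\ell+2)^{-m}$.

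*Case 2: Proposition 9(ii) or (iii).* Here $\kappa_s(M)\le k/s$ for all $s>0$, with $k=1+\sqrt\theta$ or $k=\sqrt m$. Take $s=\sqrt\varepsilon$, and let $A$ be the set of blocks with $\langle u_i,v_i\rangle\le s\|v_i\|^2$. For these blocks, (21) and (22) give $\|v_i\|\le cRs^{1/(2\ell)}$.

By (23), there is $D\in\mathcal D$ with $D\succeq sI$ and $Dv=u+sv_A$. Thus $(M+D)^Tv=\nabla\Psi+sv_A$, and
$$\|v\|\le k\sqrt\varepsilon+ck\sqrt m\,R\,\varepsilon^{1/(4\ell)} .$$
Since $\psi_i^{\ell+1}\le cR^{2\ell+1}\|v\|$, the required bound follows.

(ii) By (20), $\|z^0-z^*\|\le\rho/3$. If $\Delta_k=\|z^k-z^*\|\le\rho$, then (19) gives $\|\Phi'(z^k)^{-1}\|\le2b$ and $\Delta_{k+1}\le3\Delta_k^2/(2\rho)$. By induction, $3\Delta_k/(2\rho)\le2^{-2^k}$. Finally, $\|z_+^k-\zeta^*\|\le\Delta_k$ and $\rho\le1$. □

Proposition 6 also controls pivoting. Let $K=R_+^n$ and $G(x)=Mx+\bar q$, where $M$ is a $P$-matrix. Lemke's method with covering vector $d$ follows the path $z(t)=\Phi^{-1}(-q-td)$, and it changes the complementary basis only when a coordinate of $z(t)$ vanishes. It can need exponentially many pivots even for positive definite $M$ [23]. The next bound is in the spirit of the shadow bound of Kelner and Spielman [24] for linear programs with random right-hand sides.

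**Proposition 17.** *In this setting, let $\|M\|\le L$, fix $d\in R^n$, and let $C$ be nonempty and compact. Let $N$ be the number of $t\in[0,1]$ at which $z(t)_+\in C$ and some coordinate of $z(t)$ vanishes. Then for every $\alpha>0$,*
$$E[N]\le\frac{n\|d\|}{\sqrt{2\pi}\,\sigma}\bigl(1+L\kappa_\alpha(M)\bigr)e^{2\alpha w(C)/\sigma}.$$

*Proof.* Fix a coordinate $k$, and let $H=\{z:z_k=0,\ z_+\in C\}$. Apply the area formula to the map $(z,t)\mapsto-\Phi(z)-td$ on $H\times[0,1]$. By Cramer's rule, the expected contribution of coordinate $k$ is
$$\int_0^1\!\!\int_H\varphi(\Phi(z)+td)\,|e_k^T(\operatorname{adj}J)d|\,dz\,dt .$$
Here $J=MV+I-V$, and $V$ is the diagonal matrix indicating the positive coordinates of $z$.

Since $V_{kk}=0$, the $k$th row of the identity $J\operatorname{adj}J=(\det J)I$ reads
$$e_k^T\operatorname{adj}J=(\det J)e_k^T-e_k^TMV\operatorname{adj}J .$$
By Proposition 6 and Lemma 3(ii), this row has norm at most $(1+L\kappa_\alpha(M))\det(J+2\alpha V)$.

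The $k$th column of $J+2\alpha V$ is $e_k$. So its determinant equals the corresponding determinant for the problem with variable and equation $k$ deleted. Bound the $k$th factor of $\varphi$ by $1/(\sqrt{2\pi}\sigma)$. For each $t$, apply Lemma 7 to the smaller problem, with $td$ absorbed into its constant term. Summing over $k$ completes the proof. □

For example, let the $P$-matrix $M$ belong to $P_*(\theta)$. Then the expected number of pivots on this segment inside a ball of radius $R$ is polynomial in $n,L,\theta,R,\|d\|,1/\sigma$, however close $M$ is to being singular.

## 6. Conclusions

For Cartesian $P_0$ problems with solutions in a set of Gaussian width $w$, a Gaussian shift of size $\sigma$ gives on average the conditioning guaranteed by Tikhonov regularization with parameter $\sigma/(2w)$, up to the factor $e$. The number of blocks is the exact degree of the resulting polynomial bound. For bounded Lipschitz Jacobians, this yields a truncated error bound of exponent $1/2$ for the merit functions of [1], with high probability and without the uniform Cartesian $P$-property.

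The results do not assert that a solution exists in the given set, and the polynomials in Theorems 15 and 16 have not been optimized. Example 11 shows that no bound on the condition number can be polynomial in $m$ over the whole Cartesian $P_0$ class.
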